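# No Regret by a Change of Variables: Fictitious Play on Network Aggregative Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents who learn by Fictitious Play (FP) need not approach a Nash equilibrium. Hussain and Belardinelli showed that, on any Network Aggregative (NA) game without self-loops, continuous time FP nevertheless has no regret and converges to the set of coarse correlated equilibria.

We prove their theorem in full by one change of variables. Once payoffs are made positive, the cumulative payoffs of an agent's actions form a race, in which FP always backs a leader. Integrating over payoff levels instead of time shows that the agent collects each level exactly once, so that cumulative regret is constant. The argument covers all measurable paths and all ways of breaking ties. It uses no envelope theorem and takes no derivative.

## KEYWORDS

Fictitious Play, Regret, Network Games, Coarse Correlated Equilibria

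## 1 INTRODUCTION

When several agents learn at once, each faces an environment that the others keep changing, and play may cycle forever [12]. Regret offers a guarantee that survives such behaviour. It compares what an agent earned with what the best fixed action would have earned.

For continuous time Fictitious Play, the usual route to this guarantee is to differentiate the cumulative payoff of the best action and then integrate it again. This function is a maximum and so is not smooth. Moreover, a path may switch actions infinitely often in finite time, or be tied on a set of positive measure. The route therefore passes through the almost everywhere differentiation of Lipschitz functions and an envelope theorem. This prompts the question that we address:

*Can the no-regret property be seen directly, by accounting for the payoff that the agent collects?*

**Model and Contributions.** We work with FP on Network Aggregative games, as formulated by Hussain and Belardinelli [6], and give a new proof of their main result [6, Theorem 2].

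The idea is easiest to see for an agent who uses pure actions. Make all payoffs positive, and view each action as a runner whose position is its cumulative payoff. The agent always backs a runner who is in front, and is paid the distance which that runner covers while backed. Each point of the track is reached by the front of the race at exactly one moment, and at that moment exactly one runner is backed. The parts of the track for which the agent is paid therefore partition the ground covered by the front. Hence the agent's earnings grow by exactly as much as those of the best action in hindsight. With mixed strategies, each point is shared among the runners with weights that sum to one. Equation (5) below is this argument written out.

**Related Work.** **Network Aggregative Games** were introduced by Parise et al. [11]. FP on these games was studied in [6], following the work of Ewerhart and Valkanova [2] on networks of two-player games. The regret theorem of [6] is presented there as an extension of a result in [10]. Its proof is not in the main text, and we have not seen the supplementary material.

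**Fictitious Play** in continuous time was shown to have no regret by Monderer, Samet and Sela [9], for pure paths whose switching times do not accumulate. For general paths, the shortest proofs that we know are those of Viossat and Zapechelnyuk [13, Proposition 2] and Ostrovski and van Strien [10, Theorem 2.2]. Both differentiate a maximum by an envelope theorem, which in [13] is taken from Hofbauer and Sandholm [5, Theorem A.4]. Both already yield the conservation of cumulative regret, which is closely related to Harris's $1/t$ rate for zero-sum games [4]. Our contribution is therefore only the proof. Kwon and Mertikopoulos [7] and Ying [14] give short regret bounds for regularised play. These do not directly cover FP, which may break ties arbitrarily.

**The change of variables** that we use goes back to Lebesgue, and we include its standard proof (see Falkner and Teschl [3]). Indexing a process by level rather than time is also familiar from continuous time bandit problems [8]. We are not aware of an earlier application to the regret of FP.

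## 2 PRELIMINARIES

In this section we recall the model of [6].

### 2.1 Network Aggregative Games

Let $\Delta$ be the unit simplex in $\mathbb{R}^n$, with vertices $e_1,\dots,e_n$.

**Definition 1 (NA Game).** *An* NA game *consists of agents $\mu\in\{1,\dots,N\}$, weights $w^{\mu\nu}\in[0,1]$, and a payoff matrix $A^\mu\in\mathbb{R}^{n\times n}$ for each agent. At a profile $(x^1,\dots,x^N)\in\Delta^N$, the* reference *and the* payoff *of agent $\mu$ are*

$$\sigma^\mu=\sum_\nu w^{\mu\nu}x^\nu,\qquad u^\mu(x^\mu,\sigma^\mu)=x^\mu\cdot A^\mu\sigma^\mu .$$

The edges of the network are the pairs with $w^{\mu\nu}>0$. For a joint action $a\in S=\{1,\dots,n\}^N$, we write $u^\mu(a)$ for the payoff at the profile $(e_{a^1},\dots,e_{a^N})$. The set of best responses to a reference $\sigma$ is $BR^\mu(\sigma)=\arg\max_{x\in\Delta}x\cdot A^\mu\sigma$.

### 2.2 Continuous Time Fictitious Play

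Along a path $m:[0,\infty)\to\Delta^N$, write $\sigma^\mu(t)=\sum_\nu w^{\mu\nu}m^\nu(t)$.

**Definition 2 (NA-CTFP).** *A measurable path $m$ is an* NA-CTFP *if, for each agent $\mu$ and almost every $t\ge1$,*

$$m^\mu(t)\in BR^\mu\Big(\frac1t\int_0^t\sigma^\mu(s)\,ds\Big).\tag{1}$$

Changing $m$ on a null set changes none of the integrals in this paper. We may thus take $m$ to be Borel and (1) to hold for every $t\ge1$. To arrange this, on a Borel null set containing the exceptional times, let each agent play the least $i$ maximising $e_i\cdot A^\mu\int_0^t\sigma^\mu$.

### 2.3 Assumptions

As in [6], each row of $(w^{\mu\nu})$ sums to one, so that $\sigma^\mu\in\Delta$. The other standing assumptions of [6] (constant weights, bilinear payoffs and action sets of equal size) are built into Def. 1. We make no further assumption.

## 3 NA-CTFP CONSERVES CUMULATIVE REGRET

In this section we define regret and coarse correlated equilibria, record the substitution rule, and prove the theorem.

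**Definition 3 (Regret).** *The* average regret *of agent $\mu$ at time $T>0$ is*

$$R^\mu(T)=\max_i\frac1T\int_0^T\big[u^\mu(e_i,\sigma^\mu(t))-u^\mu(m^\mu(t),\sigma^\mu(t))\big]\,dt .$$

**Definition 4 (CCE).** *A distribution $\mathcal D$ on $S$ is a* coarse correlated equilibrium *if, for each agent $\mu$,*

$$G^\mu(\mathcal D):=\max_i\ \mathbb E_{a\sim\mathcal D}\big[u^\mu(i,a^{-\mu})-u^\mu(a)\big]\le0 .$$

*Remark 1.* In [6, Remark 4], convergence to the CCE set is understood through average regret, following [10]. The object that converges is the empirical distribution of joint play [10, Remark 2.3], which for $N$ agents is

$$\mathcal D_T(a)=\frac1T\int_0^T\prod_\nu m^\nu_{a^\nu}(t)\,dt .\qquad\square$$

**Lemma 1 (Substitution).** *Let $r:[0,\infty)\to[1,\infty)$ be bounded and measurable, and let $U(t)=\int_0^t r$. For every Borel function $g\ge0$,*

$$\int_0^\infty g(t)\,r(t)\,dt=\int_0^\infty g(U^{-1}(y))\,dy .$$

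*Proof.* The map $U$ is a continuous increasing bijection of $[0,\infty)$. Each side integrates $g$ against a Borel measure, and both measures give each interval $[a,b]$ the finite mass $U(b)-U(a)$. Borel measures that are finite and equal on all compact intervals coincide, by the $\pi$–$\lambda$ theorem [1, Appendix A.1]. $\square$

**Theorem 1.** *For any payoff matrices, any NA-CTFP and any agent $\mu$,*

$$R^\mu(T)=\frac{R^\mu(1)}{T}\qquad\text{for all }T\ge1,\tag{2}$$

*and hence $\lim_{T\to\infty}R^\mu(T)=0$. If $w^{\mu\mu}=0$ for all $\mu$, then the distance from $\mathcal D_T$ to the set of CCE tends to zero.*

*Proof.* **Regret.** Fix an agent, drop its superscript, and fix $T\ge1$. Adding a constant to every entry of $A$ changes neither best responses nor regret, so assume that all entries are at least $1$. Put

$$r(t)=A\sigma(t),\qquad U_i(t)=\int_0^t r_i,\qquad V(t)=\max_iU_i(t).$$

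Since $r_i\ge1$, the functions $U_i$ and $V$ are continuous increasing bijections of $[0,\infty)$. Condition (1) says that only leaders are played:

$$m_i(t)>0\ \Longrightarrow\ U_i(t)=V(t)\qquad(t\ge1).\tag{3}$$

Let $g_i=m_i\mathbf 1_{[1,T]}$. By (3), the bijections $U_i$ and $V$ agree on $\{g_i>0\}$, and so

$$g_i\circ U_i^{-1}=g_i\circ V^{-1}.\tag{4}$$

Indeed, the two inverses coincide on the common image of $\{g_i>0\}$, and off that image both sides of (4) vanish. Using Lemma 1, then (4), and then $\sum_ig_i=\mathbf 1_{[1,T]}$, we obtain

$$\int_1^T m\cdot r\,dt=\sum_i\int_0^\infty g_i(U_i^{-1}(y))\,dy=\int_0^\infty\sum_i g_i(V^{-1}(y))\,dy=V(T)-V(1).\tag{5}$$

Since $tR(t)=V(t)-\int_0^t m\cdot r$, this is (2).

**CCE.** Draw $a$ from the product of the distributions $m^\nu(t)$. When $w^{\mu\mu}=0$, the reference $\sum_\nu w^{\mu\nu}e_{a^\nu}$ is independent of $a^\mu$, is unchanged if $\mu$ deviates, and has mean $\sigma^\mu(t)$. The expected gain from deviating to $i$ is therefore the integrand in Def. 3. Averaging over $t$ and maximising over $i$ gives $G^\mu(\mathcal D_T)=R^\mu(T)\to0$. Each $G^\mu$ is continuous, so every limit point of $\mathcal D_T$ as $T\to\infty$ is a CCE. The claim follows because the set of distributions on $S$ is compact. $\square$

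*Remark 2.* The envelope argument of [10, 13], carried out for the paths of Def. 2, reaches the identity in (5) through four facts:

1. The integral $U_i$ has derivative $r_i$ almost everywhere.
2. The Lipschitz function $V$ is differentiable almost everywhere.
3. At almost every time, $V'=U_i'$ for every leader $i$.
4. The function $V$ is the integral of its derivative.

That argument is brief once these facts are granted, but the first, second and fourth are theorems of Lebesgue's differentiation theory. The proof above uses none of the four, either directly or through Lemma 1. Its analytic input is that a measure is determined by its values on intervals. All switching and all ties are handled by (4), which is a statement about two bijections. $\square$

*Remark 3.* Some input of this kind is inherent in (2). Let $f:[0,\infty)\to[-1,1]$ be measurable with $\int_0^tf=0$ for all $t$. Take two agents, each the other's only neighbour, with $n=2$, $A^1=I$ and $A^2=0$. Let $m^2=\frac12(1+f,1-f)$, and let $m^1$ be $e_1$ where $f>0$ and $e_2$ elsewhere. Both agents are always indifferent against their averaged references, so this is an NA-CTFP, and

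$$TR^1(T)=-\frac12\int_0^T|f| .$$

Thus (2) forces $f=0$ almost everywhere on $[1,\infty)$. In other words, (2) itself implies that a bounded density is determined by its integrals over intervals. $\square$

## 4 CONCLUDING REMARKS

We have derived the no-regret theorem of [6] from the observation that an agent who always backs a leader collects every payoff level once. As in [13, Remark 3], the regret argument uses nothing about how the reference is generated, so it holds for a single FP agent whatever its neighbours do. The absence of self-loops is needed only to identify regret with the gain from a deviation in the game.

The race also shows why the argument does not extend to discrete time, where FP can have positive average regret in the limit [13]. There the agent must back the same runner for a whole round, even after it is overtaken. Then (3) fails, and the agent may be paid less than the distance by which the front advances.
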